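# How Many Edges Does a Faithful GNN Explanation Need? Tight Bounds for ReLU and Softplus Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge masks are a standard way to explain Graph Neural Networks (GNNs), but existing faithfulness guarantees do not say how small a faithful mask can be. We answer this for $L$-layer mean-aggregation GNNs with unit norm bounds, on arbitrary graphs and at arbitrary width. With ReLU, unfaithfulness $\delta$ requires $(\Theta(1)/\delta^2)^L$ edges in the worst case, and random sampling attains this bound. With softplus, the optimum at fixed depth is $\Theta(\delta^{-(2L+1)/3})$, whereas masks chosen without seeing the features need $\Theta(\delta^{-(L+1)})$. For softplus networks without a separate self weight, the exponential growth in depth eventually stops: for all $L\ge\delta^{-2}$, the optimum is $L\exp(\Theta(\delta^{-2}))$. The lower bounds hold regardless of computational power.

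## 1 INTRODUCTION

When a GNN informs a decision about a loan or a drug, its users want to know which parts of the graph produced that decision. Methods such as GNNExplainer (Ying et al., 2019) and GraphMASK (Schlichtkrull et al., 2021) answer with a set of edges. This set should be small enough to inspect. It should also be *faithful*: running the GNN on it should nearly reproduce the prediction.

Agarwal, Zitnik and Lakkaraju (2022) began the theoretical study of the reliability of these methods. Their Theorem 1 bounds the unfaithfulness of a given mask by a product of Lipschitz constants times the embedding change that the mask causes. It does not say what the best mask of a given size can achieve.

Two features of their study make this question pressing. First, in their experiments a random choice of edges is about as faithful as the best explainers. Second, those experiments use ReLU, while their proofs use softplus as a smooth substitute. Both activations are 1-Lipschitz, so their bound treats them alike.

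**Present work.** We determine the worst-case size of faithful explanations and find that it depends strongly on the activation.

1. For ReLU, random edge sampling is optimal at every depth, up to a constant factor per layer (Theorem 1). Hence no analysis that sees the activation only through its Lipschitz constant can guarantee smaller masks.
2. For softplus, random sampling can be beaten polynomially. We find the exact exponents for the best explainer and for the best feature-blind one (Theorem 2).
3. For deep softplus networks without a separate self weight, the required size is linear in the depth (Theorem 3). For ReLU networks of the same form it remains exponential.

## 2 RELATED WORK

**Limits of GNN explanations.** Recent work studies obstructions caused by graph symmetry (Xu et al., 2026) and the computational complexity of formal explanations (arXiv:2612.18457). Our question is whether a small faithful mask exists at all. We know of no earlier matching bounds for more than one layer.

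**Neighbor sampling.** Hamilton et al. (2017) introduced neighbor sampling with GraphSAGE. Sato et al. (2022) showed that it attains error $\delta$ with $O(\delta^{-2L}\log^{L-1}(1/\delta))$ samples at constant confidence, and proved optimality for $L=1$. The exponents $2L$ and $L+1$ appear as upper bounds for Lipschitz and smooth nested Monte Carlo (Rainforth et al., 2018), and we do not claim them as upper bounds. Our contributions are the lower bounds against all masks, the exponent $(2L+1)/3$, and the bounds uniform in depth. Our lower bounds concern masks, not general query algorithms.

**Tools.** Sparsifying a single average is the approximate Carathéodory problem. Reis and Rothvoss (2022) obtained the rate $k^{-3/4}$ in $\ell_4$ for Euclidean unit vectors, using the bitwise rounding of Lovász et al. (1986). Our Lemma 1 is an unbiased variant based on the Gram–Schmidt walk (Bansal et al., 2018). Dombrowski et al. (2019) used softplus to stabilize gradient explanations. The fact that a softplus unit with slope near one has little curvature is also used by Vázquez et al. (2026), for Hessian bounds.

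## 3 THEORETICAL ANALYSIS OF EXPLANATION SIZE

**Notation: Graphs and GNNs.** Graphs are finite and undirected, may have self-loops, and have no isolated nodes. Node $v$ has neighbors $\mathcal N_v$ and a feature vector $h_v^0=x_v$ with $\|x_v\|\le1$. Unmarked norms are Euclidean or spectral. For $1\le l\le L$,

$$z_v^l=W_a^lh_v^{l-1}+W_n^l\operatorname*{avg}_{w\in\mathcal N_v}h_w^{l-1}+b^l,\qquad h_v^l=\sigma(z_v^l).$$

The prediction at the target node $u$ is $f=\operatorname{softmax}(W_{\rm fc}h_u^L+b)$. We assume

$$\|W_a^l\|+\|W_n^l\|\le1,\qquad \|W_{\rm fc}\|\le1.$$

Widths, biases and the number of classes are arbitrary. The activation $\sigma$ is ReLU or softplus, $\mathrm{sp}(x)=\log(1+e^x)$.

This is the layer in the proofs of Agarwal et al., with GraphSAGE's mean in place of their sum. Sums admit no degree-free size bound, as a star with $n$ leaves of feature $1/n$ shows.

**Notation: GNN explanations.** As in GraphMASK, an explanation $E$ retains a set $S_v^l\subseteq\mathcal N_v$ for each node and layer. Its size is $|E|=\sum_{v,l}|S_v^l|$. The masked network averages over $S_v^l$, with an empty average equal to zero. Tildes denote masked quantities.

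**Definition 1 (Unfaithfulness).** *The unfaithfulness of $E$ is $U(E)=\|f-\tilde f\|$.*

This is the measure of Agarwal et al. at the unperturbed input. Averaging over feature perturbations of norm at most $\tau$ changes it by at most $2\tau$.

**Definition 2 (Explanation size).** *$N_\sigma(L,\delta)$ is the least $K$ such that every instance has an explanation with $|E|\le K$ and $U(E)\le\delta$. We use two variants.*

- *$N^0_\sigma$ is the same quantity for networks with all $W_a^l=0$.*
- *$N^{\rm blind}_\sigma$ requires a distribution on explanations of size at most $K$ that may depend on everything except the features, and that satisfies $\mathbb E\,U(E)\le\delta$ for all features.*

Throughout, $c,C,\delta_0$ are positive absolute constants and $0<\delta\le\delta_0$. A subscript $L$ allows dependence on the depth. All our lower bounds count distinct edges, so they also apply to a single mask shared by all layers.

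### 3.1 Theoretical Guarantees for ReLU Networks

**Theorem 1.** *For every $L\ge1$,*

$$(c/\delta^2)^L\le N^0_{\rm ReLU}(L,\delta)\le N_{\rm ReLU}(L,\delta)\le N^{\rm blind}_{\rm ReLU}(L,\delta)\le(\delta^{-2}+3)^L.$$

*Uniform neighbor sampling attains the upper bound.*

*Proof Sketch.* An explainer that knows the network may try to make its errors cancel. We build a network in which every imbalance among the retained neighbors lowers the same logit. Each of the $L$ levels gets signal $L^{-1/2}$ and readout weight $L^{-1/2}$, so keeping $k$ neighbors per node costs about $k^{-1/2}$ in total. See Appendices B.2 and B.5.

### 3.2 Theoretical Guarantees for Softplus Networks of Fixed Depth

**Theorem 2.** *For every fixed $L\ge1$, as $\delta\to0$,*

$$N_{\rm sp}(L,\delta)=\Theta_L\big(\delta^{-(2L+1)/3}\big),\qquad N^{\rm blind}_{\rm sp}(L,\delta)=\Theta_L\big(\delta^{-(L+1)}\big).$$

*Proof Sketch.* First-order errors average out across nodes. Softplus acts coordinatewise, so its second-order error is controlled by a squared $\ell_4$ norm. A balanced choice of $k$ neighbors makes this $O(k^{-3/2})$. The target therefore needs about $1/\delta$ neighbors, and each further hop multiplies the size by $\delta^{-2/3}$. See Appendices B.3 and B.5.

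### 3.3 Theoretical Guarantees for Deep Softplus Networks

**Theorem 3.** *For every $L\ge1$,*

$$L\Big(1+\frac{c}{\delta^2L}\Big)^{L/3}\le N^0_{\rm sp}(L,\delta)\le L\Big(1+\frac{C}{\delta^2L}\Big)^{L}.$$

*In particular, $N^0_{\rm sp}(L,\delta)=L\exp(\Theta(\delta^{-2}))$ for all $L\ge\delta^{-2}$.*

*Proof Sketch.* Neighborhood variances sum to at most one in expectation along a random walk. Branching in proportion to them keeps the linearized error small at every layer. The difficulty is that $L$ nonlinear errors could still accumulate. However, softplus can bend a signal only by also contracting it. We encode this in a sequence of quadratic forms whose decreasing traces pay for all the nonlinear errors together. See Appendices B.4 and B.5.

## 4 CONCLUSIONS

In the worst case, random edges are essentially optimal for ReLU GNNs and far from optimal for softplus GNNs. Faithfulness results that use the smoothness of softplus therefore need not transfer to ReLU.

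These are worst-case results and do not predict performance on a given dataset. We do not treat rewiring perturbations. The softplus upper bounds use layerwise masks, and the proof of Theorem 3 uses both $W_a^l=0$ and the unit bound on features. Removing these restrictions remains open.

# Supplementary Materials

## A Overview of the Explanation Methods

A *site* is a pair $\mu=(v,l)$, and $o=(u,L)$ is the root site. Define the local sampling error from the true embeddings:

$$\xi_\mu=W_n^l\Big(\operatorname*{avg}_{w\in S_\mu}h_w^{l-1}-\operatorname*{avg}_{w\in\mathcal N_v}h_w^{l-1}\Big).$$

**Budgeted sampling.** Fix $\kappa_1,\dots,\kappa_L\ge1$ and give the root the budget $\beta_o=1$. For $l=L,\dots,1$, every site $\mu=(v,l)$ with positive budget does the following.

1. It draws $S_\mu$ of size $k_\mu=\min(|\mathcal N_v|,\lfloor\kappa_l\beta_\mu\rfloor)$ so that $\xi_\mu$ has mean zero. Draws in a layer are independent given the higher layers.
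2. It sends $\kappa_l\beta_\mu/k_\mu$ to each $(w,l-1)$ with $w\in S_\mu$.
3. If $W_a^l\ne0$, it also sends $\kappa_l\beta_\mu$ to $(v,l-1)$.

A site's budget is the total it receives, so positive budgets are at least one. Sites without budget retain nothing. The total budget grows by a factor of at most $2\kappa_l$ in layer $l$, and by exactly $\kappa_l$ if $W_a^l=0$. Hence

$$|E|\le2^L\prod_l\kappa_l,\qquad\text{and}\qquad |E|\le L\prod_l\kappa_l\ \text{ if all }W_a^l=0.\tag{1}$$

Step 1 uses one of the following two kinds of subset.

**Uniform subsets.** Let a finite family of vectors have variance $V$, meaning mean squared distance $V$ to its average. The average of a uniform $k$-subset is unbiased and has mean squared error at most $V/k$.

**Balanced subsets.** We use Theorem 1.3 of Bansal et al. (2018): for vectors $v_i$ of norm at most one, there are random signs $\epsilon_i$ such that $Y=\sum_i\epsilon_iv_i$ satisfies $\mathbb Ee^{\langle g,Y\rangle}\le e^{20\|g\|^2}$ for all $g$. In particular, $\mathbb EY=0$.

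**Lemma 1.** *Let $y_1,\dots,y_n$ lie in the unit ball and let $1\le k\le n$. There is a random $k$-subset $S$ such that $\xi=\operatorname{avg}_{i\in S}y_i-\operatorname{avg}_{i\le n}y_i$ has mean zero and*

$$\mathbb E\langle g,\xi\rangle^2\le\frac{C\|g\|^2}{k^2}\ \text{ for all }g,\qquad \mathbb E\|\xi\|^2\le\frac Ck,\qquad \mathbb E\|\xi\|_4^2\le\frac C{k^{3/2}}.$$

*Proof.* Choose $r$ with $2^r\ge n$. Round the entries of $(k/n,\dots,k/n)$ up or down to multiples of $2^{-r}$, keeping their sum equal to $k$, and permute them uniformly. Call the result $\lambda$. The vector $Z=\sum_i(\lambda_i-k/n)y_i$ has mean zero and norm at most one.

For $t=r,\dots,1$, consider the indices with $2^t\lambda_i$ odd. Their number is even and at most $2^tk$. Pair them, and apply the cited theorem to the vectors $(y_i-y_j)/2$ of the pairs. If a pair gets sign $\epsilon$, add $\epsilon2^{-t}$ to $\lambda_i$ and subtract it from $\lambda_j$. The entries stay in $[0,1]$, keep their sum, and become multiples of $2^{1-t}$.

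This step adds $2^{1-t}Y_t$ to $Z$. Given the past, $Y_t$ is centered, subgaussian, and lies in the range of an orthogonal projector $\Pi$ of rank at most $2^tk$. Its $i$th coordinate is $\langle\Pi e_i,Y_t\rangle$, whose second and fourth moments are both at most $C\|\Pi e_i\|^2$. Therefore

$$\mathbb E\langle g,Y_t\rangle^2\le C\|g\|^2,\qquad \mathbb E\|Y_t\|^2\le C2^tk,\qquad \mathbb E\|Y_t\|_4^4\le C2^tk.$$

At the end, $\lambda$ is the indicator of a $k$-set and $Z=k\xi$. Minkowski's inequality bounds each required moment by a convergent geometric series. ∎

## B Proofs for Theorems in Section 3

### B.1 Preliminaries

Let $z_*^l,h_*^l$ be the values computed when all features are zero. They are the same at every node. By induction, $z_v^l$ and $h_v^l$ lie within distance one of them. So do the masked values at sites that feed the root, provided none of those sites has an empty set. This holds for all our samplers.

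Softmax is 1-Lipschitz, so $U(E)\le\|\tilde h_o-h_o\|$. We also need a scalar version. The logit errors $e_j$ lie in $[-2,2]$, and $\tilde f_j\propto f_j\exp(e_j)$. Thus

$$\|\tilde f-f\|_1\le2\sum_jf_j|\exp(e_j)-1|\le7\sum_jf_j|e_j|,$$

which gives

$$\mathbb E\,U(E)\le7\sup_{\|g\|\le1}\mathbb E|\langle g,\tilde h_o-h_o\rangle|.\tag{2}$$

**The masked walk.** From $(v,l)$, the walk moves to $(v,l-1)$ with probability $\|W_a^l\|$. Otherwise it moves to $(w,l-1)$ for a uniform $w\in S_v^l$. Let $\pi_{\mu\nu}$ be the probability that the walk from $\mu$ visits $\nu$.

Consider budgeted sampling, with $\mu$ a site of positive budget in layer $l$ and $\nu$ a site in layer $j$, where $1\le j\le l$. The budget rule gives $\beta_\nu\ge\pi_{\mu\nu}\kappa_{j+1}\cdots\kappa_l$. If $\nu$ retains all its neighbors, then $\xi_\nu=0$. Otherwise $k_\nu\ge\kappa_j\beta_\nu/2$, so

$$\frac{\pi_{\mu\nu}}{k_\nu}\le\frac2{\kappa_j\cdots\kappa_l}.\tag{3}$$

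Sums involving $1/k_\nu$ below range only over sites with positive budget that drop some neighbor.

**Linearization.** Set $M^+=0$ in layer zero. For $\mu=(v,l)$, define

$$M_\mu=\xi_\mu+W_a^lM^+_{(v,l-1)}+W_n^l\operatorname*{avg}_{w\in S_\mu}M^+_{(w,l-1)},\qquad M_\mu^+=\sigma'(z_\mu)\circ M_\mu.$$

The remainders $A_\mu=\tilde z_\mu-z_\mu-M_\mu$ and $A^+_\mu=\tilde h_\mu-h_\mu-M^+_\mu$ satisfy

$$A_\mu=W_a^lA^+_{(v,l-1)}+W_n^l\operatorname*{avg}_{w\in S_\mu}A^+_{(w,l-1)}.\tag{4}$$

Unrolling the definition of $M$ gives

$$M_\mu=\sum_\nu J_{\mu\nu}\xi_\nu,\qquad\|J_{\mu\nu}\|\le\pi_{\mu\nu}.\tag{5}$$

Each $J_{\mu\nu}$ depends only on draws in layers above $\nu$. Hence the terms of (5) are centered and uncorrelated, also conditionally on the layers above $\mu$.

### B.2 Analyzing Random Edges: Upper Bound in Theorem 1

Let every site independently retain $\min(k,|\mathcal N_v|)$ uniform neighbors, where $k=\lceil\delta^{-2}\rceil+1$. Put

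$$\Phi_v^l=\|\tilde h_v^l-h_v^l\|^2+\frac1{k-1}\|\tilde h_v^l-h_*^l\|^2.$$

Condition on the layers below $l$. Let $\alpha=\|W_a^l\|$, and let $V$ be the variance of $\tilde h_w^{l-1}$ over $w\in\mathcal N_v$.

Since $\sigma$ is 1-Lipschitz, it suffices to bound the two squared norms before activation. Averaging over all neighbors saves $(1-\alpha)V$ in Jensen's inequality for the second norm. Sampling then adds at most $(1-\alpha)V/k$ to each. Thus

$$\mathbb E\Phi_v^l\le\alpha\Phi_v^{l-1}+(1-\alpha)\operatorname*{avg}_{w\in\mathcal N_v}\Phi_w^{l-1}+(1-\alpha)V\Big[\frac1k+\frac1{k(k-1)}-\frac1{k-1}\Big].$$

The bracket is zero and $\Phi^0_v\le1/(k-1)$. Hence $\mathbb E\,U(E)^2\le\delta^2$. Discarding the sites that do not feed the root leaves size at most $\sum_{j<L}k(k+1)^j\le(\delta^{-2}+3)^L$. ∎

### B.3 Analyzing Fixed Depth: Upper Bounds in Theorem 2

Softplus is 1-Lipschitz and $|\sigma''|\le1/4$, so $\|A_\mu^+\|\le\|A_\mu\|+\frac18\|M_\mu\|_4^2$. By (4),

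$$\|A_o^+\|\le\tfrac18\sum_\mu\pi_{o\mu}\|M_\mu\|_4^2.\tag{6}$$

Let $0<\eta<1$. Use budgeted sampling with $\kappa_L=1/\eta$ and $\kappa_l=\kappa:=\eta^{-2/3}$ for $l<L$. Draw the subsets by Lemma 1, applied to the vectors $W_n^l(h_w^{l-1}-h_*^{l-1})$.

Condition on the layers above $\mu$. Lemma 1 gives $\mathbb E\|\xi_\mu\|_4^2\le C\eta$. By (3) and (5),

$$\mathbb E\|M_\mu-\xi_\mu\|^2\le C\,\mathbb E\sum_{\nu\ne\mu}\frac{\pi_{\mu\nu}^2}{k_\nu}\le\frac{2CL}{\kappa^2}\le2CL\eta.$$

Since $\|\cdot\|_4\le\|\cdot\|$, inequality (6) gives $\mathbb E\|A_o^+\|=O_L(\eta)$.

For $\|g\|\le1$, Lemma 1 and (5) give

$$\mathbb E\langle g,M_o^+\rangle^2\le C\,\mathbb E\sum_\nu\pi_{o\nu}^2/k_\nu^2.$$

The root contributes at most $4\eta^2$ to the sum. By (3) and $k_\nu\ge\kappa/2$, each lower layer contributes at most $4\eta/\kappa^2\le4\eta^2$. So (2) gives $\mathbb E\,U(E)=O_L(\eta)$, while (1) gives $|E|\le2^L\eta^{-(2L+1)/3}$.

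For a blind explainer, use uniform subsets with $\kappa_L=\eta^{-2}$ and $\kappa_l=1/\eta$ for $l<L$. In layer $l$, (3) and (5) give the conditional bound $\mathbb E\|M_\mu\|^2\le2L/\kappa_l$. With (6), we again get $\mathbb E\,U(E)=O_L(\eta)$, now with $|E|\le2^L\eta^{-(L+1)}$.

Take $\eta=c_L\delta$ in both cases. ∎

### B.4 Analyzing Large Depth: Upper Bound in Theorem 3

**Lemma 2.** *For softplus, every $z$ and every $|y|\le1$,*

$$\big(\sigma'(z+y)-\sigma'(z)\big)^2\le0.43\,\big(1-\sigma'(z)^2\big)\Big(y^2-\big(\sigma(z+y)-\sigma(z)\big)^2\Big).$$

*Proof.* Let $s=\sigma'(z)$, and let $\bar s$ be the average slope between $z$ and $z+y$. The last factor equals $y^2(1-\bar s^2)$. Since $\sigma''=\sigma'(1-\sigma')$, Jensen's inequality gives

$$|\sigma'(z+y)-s|\le|y|\bar s(1-\bar s)\le\tfrac12|y|(1-\bar s^2).$$

As $(e-1)/4<0.43$, it remains to show $1-\bar s^2\le(e-1)(1-s^2)$. For $y\ge0$ this follows from $\bar s\ge s$. For $y<0$ we have $1+\bar s\le1+s$, and averaging $1-\sigma'(z-t)\le e^t(1-s)$ over $0\le t\le|y|$ gives $1-\bar s\le(e-1)(1-s)$. ∎

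Now assume that all $W_a^l=0$.

**Step 1: variance and contraction have a bounded total.** For $\mu=(v,l)$, let $V_\mu$ be the variance of $h_w^{l-1}$ over $w\in\mathcal N_v$. Define

$$d_\mu=\|z_\mu-z_*^l\|^2-\|h_\mu-h_*^l\|^2=\sum_id_{\mu,i},$$

where each coordinate term $d_{\mu,i}$ is nonnegative. Define $\tilde d_\mu$ in the same way from the masked values. Then

$$\|h_\mu-h_*^l\|^2+d_\mu+V_\mu\le\operatorname*{avg}_{w\in\mathcal N_v}\|h_w^{l-1}-h_*^{l-1}\|^2.$$

By telescoping, the expected sum of $d+V$ along the unmasked walk from any site is at most one. For each fixed mask, the same argument bounds the expected sum of $\tilde d$ along the masked walk by one.

**Step 2: the sampler.** Let $\bar V_l$ be the expectation of $V$ in layer $l$ under the unmasked walk from $o$. Then $\sum_l\bar V_l\le1$. Use budgeted sampling with uniform subsets and $\kappa_l=1+\bar V_l/\eta$. By (1) and the AM–GM inequality,

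$$|E|\le L\big(1+1/(\eta L)\big)^L.\tag{7}$$

Averaged over the mask, the masked walk from $o$ has the law of the unmasked walk. Hence (3) and (5) give, for each layer $l$,

$$\mathbb E\sum_{\mu\text{ in layer }l}\pi_{o\mu}\|M_\mu\|^2\le\sum_{j\le l}\frac{2\bar V_j}{\kappa_j\cdots\kappa_l}=2\eta\sum_{j\le l}\frac{\kappa_j-1}{\kappa_j\cdots\kappa_l}\le2\eta,\tag{8}$$

because the last sum telescopes.

**Step 3: quadratic forms.** Fix $\|g\|\le1$. Let $s^l=\sigma'(z_*^l)$ and $D_l=\operatorname{diag}(s^l)$. Starting from $Q_L=gg^\top$, define

$$a_i^l=\big(1-(s_i^l)^2\big)(Q_l)_{ii},\qquad Q_l'=D_lQ_lD_l+0.9\operatorname{diag}(a^l),\qquad Q_{l-1}=(W_n^l)^\top Q_l'W_n^l.$$

These matrices are positive semidefinite and do not depend on the mask. Since $\operatorname{tr}Q_{l-1}\le\operatorname{tr}Q_l-0.1\sum_ia_i^l$, we have

$$\sum_{l,i}a_i^l\le10.\tag{9}$$

Write $\|x\|_Q^2=x^\top Qx$ and $\|x\|_a^2=\sum_ia_ix_i^2$. Put $t_\mu=0.48(d_\mu+\tilde d_\mu)$. We claim that

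$$\|A_\mu^+\|_{Q_l}\le\sqrt{1+t_\mu}\,\|A_\mu\|_{Q_l'}+\sqrt{2t_\mu}\,\|M_\mu\|_{a^l}.\tag{10}$$

Drop the indices $\mu$ and $l$. Let $\gamma_i$ be the secant slope of $\sigma$ between $z_i$ and $\tilde z_i$, or the derivative if they coincide. Then

$$A^+=s\circ A+(\gamma-s)\circ A+(\gamma-\sigma'(z))\circ M.$$

Each $\gamma_i$ lies between $\sigma'(z_i)$ and $\sigma'(\tilde z_i)$. Lemma 2, applied at $z_{*,i}$, gives

$$(\gamma_i-s_i)^2\le0.43(1-s_i^2)(d_i+\tilde d_i),\qquad(\gamma_i-\sigma'(z_i))^2\le0.86(1-s_i^2)(d_i+\tilde d_i).$$

Using $\|x\|_Q\le\sum_i\sqrt{Q_{ii}}\,|x_i|$ and Cauchy–Schwarz, we obtain

$$\|A^+\|_Q\le\|s\circ A\|_Q+\sqrt{0.9t}\,\|A\|_a+\sqrt{2t}\,\|M\|_a.$$

Applying Cauchy–Schwarz to the first two terms proves (10).

**Step 4: accumulation over layers.** Set $\Lambda=1$ and $R=0$ in layer zero. With bars denoting averages over the sites $(w,l-1)$ for $w\in S_\mu$, set

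$$\Lambda_\mu=(1+t_\mu)\bar\Lambda,\qquad R_\mu=\bar R+\|M_\mu\|_{a^l}^2.$$

We show by induction that

$$\|A_\mu^+\|_{Q_l}^2\le2(\Lambda_\mu-1)R_\mu.\tag{11}$$

Both sides vanish in layer zero. By (4), the induction hypothesis and Cauchy–Schwarz, $\|A_\mu\|^2_{Q_l'}\le2(\bar\Lambda-1)\bar R$. Then (10) and Cauchy–Schwarz bound the left side of (11) by

$$\big[2(1+t_\mu)(\bar\Lambda-1)+2t_\mu\big]\big(\bar R+\|M_\mu\|_{a^l}^2\big)=2(\Lambda_\mu-1)R_\mu.$$

By (8) and (9), $\mathbb ER_o\le20\eta$.

To bound $\mathbb E\Lambda_o$, we use the classical argument of Khas'minskii. Let $Z=\sum_jZ_j$ be a sum of nonnegative functions of the successive sites of a Markov walk. Suppose that from every site the expected remaining sum, including the current term, is at most one. Conditioning successively in

$$Z^p\le p!\sum_{j_1\le\dots\le j_p}Z_{j_1}\cdots Z_{j_p}$$

gives $\mathbb EZ^p\le p!$, and hence $\mathbb Ee^{0.96Z}\le25$.

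By Step 1, this applies to $\sum d$ along the unmasked walk, and to $\sum\tilde d$ along the masked walk for every fixed mask. Taking expectations over both mask and walk,

$$\mathbb E\Lambda_o\le\mathbb Ee^{0.48\sum(d+\tilde d)}\le\tfrac12\mathbb Ee^{0.96\sum d}+\tfrac12\mathbb Ee^{0.96\sum\tilde d}\le25.$$

Now (11) and Cauchy–Schwarz give $\mathbb E|\langle g,A_o^+\rangle|\le\sqrt{960\eta}$. Also, (8) gives $\mathbb E\|M_o^+\|\le\sqrt{2\eta}$. By (2), $\mathbb E\,U(E)\le231\sqrt\eta$. Take $\eta=(\delta/231)^2$ in (7). ∎

### B.5 Analyzing All Explainers: Lower Bounds in Theorems 1–3

**The graph.** Fix integers $1\le T\le L$ and $m\ge2$, and a rational $p\in(0,1)$. Take the complete $n$-ary tree of depth $L$ rooted at $u$, where $n/m$ and $pn$ are integers. Divide the children of each node of depth less than $T$ equally among the labels $1,\dots,m$. Flag $pn$ children of the root.

Internal nodes have feature zero. A leaf has feature

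$$\tfrac12\big(1,\ \phi,\ T^{-1/2}e_{i_1},\dots,T^{-1/2}e_{i_T}\big),$$

where $i_t$ is the label at depth $t$ on its path from the root, and $\phi\in\{0,1\}$ is the flag on that path. Its norm is less than one. Call its parts the *score*, the *flag*, and *blocks* $1,\dots,T$.

**A detector.** Let $H\in\mathbb R^{r\times m}$ satisfy $H^\top H=I$ and have rows that come in opposite pairs. By convexity,

$$P(y)=r^{-1/2}\sum_{j\le r}\big(\sigma((Hy)_j)-\sigma(0)\big)\ge0.$$

For ReLU, take the rows $2^{-m/2}\epsilon$ with $\epsilon\in\{\pm1\}^m$. Khintchine's inequality gives

$$P(y)=\tfrac12\mathbb E|\langle\epsilon,y\rangle|\ge\|y\|/4.\tag{12}$$

For softplus, take the rows $\pm e_i/\sqrt2$. Since $\log\cosh x\ge x^2/3$ on $[-1,1]$, for $\|y\|\le1$ we have

$$P(y)=\frac2{\sqrt{2m}}\sum_i\log\cosh\frac{y_i}{\sqrt8}\ge\frac{\|y\|^2}{17\sqrt m}.\tag{13}$$

**The network.** We first describe an *ideal* network that may also use linear units. All $W_a^l$ are zero. Put $\rho=(1+1/T)^{-1/2}$, so that $\rho^T\ge1/2$. Each layer averages every coordinate linearly, with two exceptions for each $1\le t\le T$.

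1. Layer $L-t+1$ replaces block $t$ by the $r$ units $\sigma(Hy)$. Here $y$ is the averaged block minus $\mathbf 1/(2m\sqrt T)$.
2. The next layer, or the readout if $t=1$, uses $\rho\,(\text{score}-T^{-1/2}P(y))$ in place of each incoming score, and discards those $r$ units.

The three logits are the score, the flag and zero. Each weight matrix is block diagonal with blocks of norm at most one. In particular, the row that updates the score has norm $\rho\sqrt{1+1/T}=1$.

To remove the linear units, add a large number $B$ to their biases, apply $\sigma$, and compensate in the next bias. Call a mask *proper* if no site reachable from $o$ in a layer $l\ge2$ has an empty set. For a proper mask, the logits tend to the ideal logits as $B\to\infty$.

For an improper mask, the walk meets such an empty set with some probability $\pi>0$. The shifted flag is at most $B+2$ in layer one. In later layers it has zero bias, and $\sigma(x)\le x+1$ for $x\ge0$. Its value at the root is therefore at most $(1-\pi)B+L+1$. The flag logit is this value minus $B$, so the probability of the second class tends to zero.

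**The ideal logits.** Fix a proper mask, and let $X_0=o,X_1,\dots$ be its walk. Say that the walk *descends* if it reaches a leaf in layer zero. A walk that meets an empty set in layer one does not descend.

Let $\theta_\mu$ be the probability of descending from $\mu$. For a reachable site in a detector layer, let $q_{\mu,i}$ be the probability of descending through a child with label $i$. The detector input there is

$$y_\mu=(q_\mu-\mathbf 1/m)/(2\sqrt T).$$

The first two ideal logits are

$$\tfrac12\rho^T\theta_o-T^{-1/2}\sum_{t=1}^T\rho^t\,\mathbb EP(y_{X_{t-1}})\qquad\text{and}\qquad\tfrac12\Pr[\text{descent through a flagged child}].\tag{14}$$

Without masking, these tend to $\rho^T/2$ and $p/2$ as $n\to\infty$. All three limiting class probabilities exceed $0.23$.

Fix $n$ large, and then $B$ large enough for all of the finitely many masks. Suppose $U(E)\le\delta$. Then $E$ is proper, and masking changes each log-probability by at most $10\delta$. As the third logit is zero, the quantities in (14) are within $23\delta$ of $\rho^T/2$ and $p/2$.

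Both sources of error in the first logit have the same sign. Let $\varphi$ be the flagged fraction of $S_o$. With $C_0=140$, we conclude that

$$1-\theta_o\le C_0\delta,\qquad\mathbb E\sum_{t=1}^TP(y_{X_{t-1}})\le C_0\delta\sqrt T,\qquad|\varphi-p|\le C_0\delta.\tag{15}$$

**Counting edges.** Call a walk *good* if it descends, has $\theta_{X_j}\ge3/4$ throughout, and satisfies $\sum_tP(y_{X_{t-1}})\le4C_0\delta\sqrt T$.

The conditional probability of not descending is a nonnegative martingale. By (15), Doob's inequality and Markov's inequality, the walk is good with probability at least $1-4C_0\delta-1/4\ge1/2$.

Write $k_t=|S_{X_{t-1}}|$. The node of depth $T$ on a descending walk is reached at time $T$ with probability $1/\prod_{t\le T}k_t$. Each such node accounts for $L-T+1$ retained edges: the edge from its parent and a path to a leaf. These edge sets are disjoint for different nodes. Hence the number of distinct retained edges is at least

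$$\frac{L-T+1}2\,\min_{\text{good walks}}\ \prod_{t=1}^Tk_t.\tag{16}$$

On a good walk, suppose $k_t\le m/4$. Summing $q_i-1/m$ over the at most $k_t$ labels that were retained gives at least $3/4-1/4$. By Cauchy–Schwarz,

$$\|y_{X_{t-1}}\|\ge\frac1{4\sqrt{Tk_t}}.\tag{17}$$

**Theorem 1.** Take $T=L$ and $m=\lceil\delta^{-2}\rceil$. By (12) and (17), every good walk satisfies

$$\frac1T\sum_tk_t^{-1/2}\le64C_0\delta+\frac2{\sqrt m}\le C\delta.$$

The AM–GM inequality gives $\prod_tk_t\ge(C\delta)^{-2L}$. Now apply (16). ∎

**Theorem 2, arbitrary explainers.** For any $T$ with $\delta^2T\le1$, take $m=\lceil2(\delta^2T)^{-1/3}\rceil$. By (13) and (17), every good walk satisfies

$$\frac1T\sum_t\frac1{k_t}\le C\delta\sqrt{mT}+\frac4m\le C'(\delta^2T)^{1/3}.\tag{18}$$

With $T=L$, this gives $k_t\ge c_L\delta^{-2/3}$ for all $t$.

Choose $p\in[2C_0\delta,3C_0\delta]$. Then (15) forces $0<\varphi\le4C_0\delta$, so $k_1\ge1/(4C_0\delta)$. By (16), the mask has at least $c_L\delta^{-1-2(L-1)/3}$ edges. ∎

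**Theorem 2, blind explainers.** Take $T=L$, $m=2$ and $p=1/2$, but assign labels and flags by independent fair coins. The network does not depend on these coins. As $n\to\infty$, the unmasked ideal logits converge in mean to the same limits as before. Choose $B$ uniformly over all masks and coin outcomes.

A blind explainer yields a fixed mask whose unfaithfulness, averaged over the coins, is at most $\delta$. This mask must be proper. Ideal logits are bounded in terms of $L$, so logit errors are at most $C_L$ times probability errors. Thus (15) holds in expectation over the coins, with $C_L$ in place of $C_0$.

The law of the walk and the numbers $\theta_\mu$ do not depend on the coins. At a site with $k$ retained neighbors,

$$q_{\mu,1}-q_{\mu,2}=\frac1k\sum_\nu\pm\theta_\nu,$$

where the sum is over the retained children and the signs are independent. Its second moment is at least $\theta_\mu^2/k$. By (13), the coin average of $P(y_\mu)$ is at least $c_L\theta_\mu^2/k$.

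Define good walks using this average in place of $P$, and $C_L$ in place of $C_0$. They have $k_t\ge c_L/\delta$ for all $t$. Khintchine's inequality gives $\mathbb E|\varphi-\frac12|\ge c/\sqrt{k_1}$, so also $k_1\ge c_L\delta^{-2}$. By (16), the mask has at least $c_L\delta^{-(L+1)}$ edges. ∎

**Theorem 3.** Combine (16), (18) and the AM–GM inequality. Since $T(L-T+1)\ge L$ and $2T\le2^T$, there is an absolute constant $c_1\in(0,1]$ such that

$$N^0_{\rm sp}(L,\delta)\ge L\,(3K/T)^{T/3},\qquad K=c_1\delta^{-2},$$

for all integers $1\le T\le\min(L,K)$. We may assume $K\ge1$. Take $T=\min(L,\lfloor K\rfloor)$.

If $L\le K$, then $T=L$ and $3K/L\ge1+K/L$, which gives the claim. Otherwise $T\ge K/2$, and

$$(3K/T)^{T/3}\ge e^{K/6}\ge\big(1+K/(2L)\big)^{L/3}.\qquad∎$$
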